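# The Memory Cost of Data Regularization: Lower Bounds for Group-Wise Subset Updates with Gaussian Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Dr. Post-Training (Hu et al., 2026) describe an exact projection: each of $P$ parameter groups averages the $k$ of $n$ training gradients that best match the target gradient. We determine how much of this accuracy survives a memory limit in a Gaussian model. We take $k=n/2$, a noiseless target, and standard Gaussian gradient noise in $D$ coordinates per group, with $\alpha=n/D$ between a large constant and $D$. Under small training–target mismatch, the projection has mean squared error $O(P(e^{-c\alpha}+\ln^3 n/n))$. In contrast, for $P\le e^{D/2}$, every randomized algorithm with $r$ passes and $s\ge D$ bits of memory has error $\Omega(P/(\alpha^2\ln\alpha))$ unless $rs=\Omega(PD^2/(\alpha\ln\alpha))$, whatever its running time. This floor is tight: under small mismatch, a one-pass rule with one gradient accumulator attains it. On instances of this model, matching the projection within a constant factor therefore takes $rs=\Omega(Pn^2)$. In one pass of linear gradient accumulation, it takes $\Omega(n)$ accumulators.

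## 1 Introduction

Post-training often combines a small target set with a large pool of general data. Hu et al. (2026) treat the pool as a *regularizer*: a training batch defines a set of feasible updates, and the target gradient is projected onto it. In their *Group-Wise Subset Update*, every parameter group averages its own subset of the batch. Their oracle inequality bounds the error by the *bias* of the feasible set and the target noise it exposes. Refining the partition lowers the bias, so target noise appears to be the only obstacle to better updates.

Their implementations do not compute this projection. They rank samples by alignment scores, and they use a second pass for top-$k$ selection when gradient accumulation keeps the batch from staying in memory. Hu et al. list the exact projection among the idealizations of their theory. This leaves open whether a better selection rule, perhaps with more passes, could obtain the guarantee at a similar memory cost.

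In this work, we show that in general it cannot. We identify an error floor that is caused by memory alone and persists with a noiseless target and unlimited computation. In our Gaussian model, refining the partition reduces the bias exponentially, down to a small additive term. The error attainable with bounded memory falls only polynomially.

Our contributions are as follows. They hold in the model of Section 3.1, and the upper bounds also assume small mismatch.

- **Multi-pass lower bound.** We prove an unconditional error floor for arbitrary algorithms whose passes and memory fit within an explicit budget (Theorem 3.2).
- **Gradient accumulation.** We prove a one-pass tradeoff between error and the number of accumulators. It holds even when all scores and inner products can be stored for free (Theorem 3.3).
- **Consequences.** The oracle inequality fails by an unbounded factor under these memory limits. So does the stationarity floor at step size $1/\beta$ (Corollaries 3.4 and 3.5).
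- **Matching method.** One pass and one accumulator attain the floor up to a constant (Theorem 4.1). Further passes within the budget gain at most a constant factor.

## 2 Related Work

### 2.1 Gradient-Based Data Selection

GRAD-MATCH (Killamsetty et al., 2021), GREATS (Wang et al., 2024), and Agrawal et al. (2026) choose examples by matching or aligning gradients. Chen et al. (2026) study a statistical weakness of matching within a batch. Herding (Welling, 2009) and GraB (Lu et al., 2022) steer a running residual, and GraB does so specifically to save memory. Our method uses the same idea. Our lower bounds apply to every selection rule within the memory limits.

### 2.2 Random Vector Balancing and Memory Lower Bounds

The best signing of $n$ Gaussian vectors in $\mathbb R^D$ is exponentially accurate in $n/D$ (Costello, 2009; Turner et al., 2020). Our bias estimate adapts their second-moment method. Online algorithms do much worse (Aru et al., 2018; Bansal and Spencer, 2020).

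The closest lower bound is that of Gamarnik et al. (2023). It is tight for algorithms that fix each sign on arrival, and like our Theorem 3.3 it exploits the randomness of the last vectors. Other barriers assume stability of the algorithm, as in the same paper, or hardness of lattice problems (Vafa and Vaikuntanathan, 2025). Memory lower bounds are known for finding approximate null vectors (Dagan et al., 2019) and for detecting planted structures in several passes (Garg et al., 2026).

In contrast, we allow every decision to be revised over many passes, and we assume neither stability nor a hardness conjecture. We know of no earlier bound of this kind for random subset sums of vectors. The proof adapts *density restoration* from communication complexity (Göös et al., 2017) to Gaussian linear measurements, and combines it with an inequality of Bobkov and Chistyakov (2014).

## 3 The Memory Cost of Group-Wise Projection

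We define the instances (Section 3.1) and the memory models (Section 3.2). We then state the lower bounds (Section 3.3) and their consequences (Section 3.4). Proofs are in Appendix A.

### 3.1 Problem Setup

A batch has training gradients $g_1,\dots,g_n$, with $n$ even and $k=n/2$. The coordinates are partitioned into $P$ groups. A group-wise subset update chooses sets $S_1,\dots,S_P\subseteq[n]$ of size $k$ and uses
$$u^{(p)}=\frac1k\sum_{i\in S_p}g_i^{(p)}.$$
Let $U$ be the set of these updates and let $g_\star$ be the target gradient. Following Hu et al., define
$$\operatorname{MSE}(u)=\mathbb E\|u-g_\star\|^2,\qquad \mathcal B=\mathbb E\min_{u\in U}\|u-g_\star\|^2 .$$
We give the algorithm $g_\star$ exactly. Their oracle inequality then says that the projection has $\operatorname{MSE}=\mathcal B$.

**Assumption 1 (Gaussian gradients).** Each group has $D$ active coordinates, on which $g_i^{(p)}=g_\star^{(p)}+\mu_p+z_i^{(p)}$. The vectors $z_i^{(p)}$ are independent $\mathcal N(0,I_D)$. All gradients vanish on any other coordinates. The ratio $\alpha=n/D$ satisfies $\alpha_0\le\alpha\le D$, where $\alpha_0$ is a sufficiently large absolute constant.

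**Assumption 2 (Small mismatch).** Every group has $\|\mu_p\|\le\delta_0$, where $\delta_0\le 1/10$ is a sufficiently small positive absolute constant.

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The error floor is
$$\mathcal F=\frac{P}{\alpha^2\ln\alpha}.$$

We first locate the analyzed update and the implemented one.

**Proposition 3.1 (Projection and score-based selection).** Under Assumption 1:

1. If Assumption 2 also holds, then $\mathcal B\le CP\,(e^{-c\alpha}+\ln^3n/n)$.
2. Any rule that sees the batch only through the scores $\langle g_i^{(p)},g_\star^{(p)}\rangle$, such as top-$k$, has $\operatorname{MSE}\ge P/\alpha$.

### 3.2 Two Models of Bounded Memory

**Passes and bits.** An *$(r,s)$-implementation* reads the batch in order $r$ times and keeps a state of $s$ bits between consecutive samples. Its final state determines $S_1,\dots,S_P$. Its transitions and output are arbitrary measurable maps. They may depend on the position, the pass, a random seed, $g_\star$, and the $\mu_p$. The groups share the memory, and assembling the update is free.

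**Accumulators.** An *$M$-accumulator implementation* makes one pass and keeps $M$ linear combinations of the gradients in each group. When a sample arrives, it may replace them by linear combinations of their current values and the new gradient. The coefficients may depend arbitrarily on everything seen so far and on a random seed.

Formally, the coefficient vectors after $t$ samples span a subspace $V_t^{(p)}\subseteq\mathbb R^t$, determined by those samples and the seed. We require
$$\dim V_t^{(p)}\le M,\qquad V_t^{(p)}\subseteq V_{t-1}^{(p)}\oplus\mathbb R,\qquad \mathbf 1_{S_p}\in V_n^{(p)}.$$
This model charges only for assembling the update.

### 3.3 Lower Bounds

**Theorem 3.2 (Multi-pass error floor).** Under Assumption 1, let $P\le e^{D/2}$, $s\ge D$, and
$$rs\le\frac{PD^2}{1600\,\alpha\ln\alpha}.\tag{1}$$
Then, for every $g_\star$ and every mismatch, every $(r,s)$-implementation has $\operatorname{MSE}\ge c\,\mathcal F$.

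The proof inspects the state only once per $\lfloor D/8\rfloor$ samples. Micro-batches of that size may therefore use unlimited working memory.

> **Intuition:** A short record of the computation pins down few linear combinations of the gradients. To be reliably accurate, a subset must end up close to their span. Consider the last moment before it gets close. Only $e^{3D/10}$ subsets can get close at the next step, and each still contains enough unknown noise to be accurate with probability at most $e^{-D}$.

**Theorem 3.3 (Accumulator tradeoff).** Under Assumption 1, for every $g_\star$ and every mismatch, every $M$-accumulator implementation has $\operatorname{MSE}\ge c\,4^{-M/D}\mathcal F$.

### 3.4 Consequences for the Oracle Inequality and Convergence

Only $D$ coordinates per group need to be active, so the bounds also apply to large groups such as whole layers.

**Corollary 3.4 (Cost of an approximate oracle inequality).** Let $n$ be sufficiently large and $2\le A\le n^c$. Fix any partition into $P\le e^{\sqrt n}$ groups with at least $n$ coordinates each. There is an instance with a noiseless target on which $\operatorname{MSE}\le A\,\mathcal B$ requires:

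1. $r\max\{s,n\}\ge c\,Pn^2/\ln^4A$ for an $(r,s)$-implementation;
2. $M\ge cn$ for an $M$-accumulator implementation.

The quadratic order in the first part is that of a standard sketch. With high probability, a Gaussian sketch of dimension $O(n)$ preserves all norms in the span of the $g_i^{(p)}-g_\star^{(p)}$ up to a constant (Sarlós, 2006). Thus $O(Pn^2)$ real numbers suffice to identify near-optimal subsets. Storing the alignment scores takes only $Pn$.

**Corollary 3.5 (Stationarity floor).** Let $\ell(\theta;z)=\frac12\|\theta-z\|^2$ on $\mathbb R^{PD}$. Let the target distribution be the point mass at $0$ and the general distribution be $\mathcal N(-\mu,I)$, with Assumptions 1 and 2 in force. Use fresh batches and step size $1/\beta=1$, where $\beta$ is the target smoothness. For every $t\ge1$, the projection gives
$$\mathbb E\|g_\star(\theta_t)\|^2=\mathcal B\le CP\,(e^{-c\alpha}+\ln^3n/n).$$
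Any implementation that meets the hypotheses of Theorem 3.2 at each step gives $\mathbb E\|g_\star(\theta_t)\|^2\ge c\,\mathcal F$, even with free access to all earlier batches.

## 4 Attaining the Floor in One Pass

Top-$k$ selection compares every sample with one fixed direction, so it leaves the noise in all other directions untouched. We compare each sample with the error accumulated so far. We also fill most of the subset early, which lets the last choices be very selective.

**Algorithm 4.1 (Residual Subset Update, run separately in each group).** Start with $S=\emptyset$ and $R=0$. For $i=1,\dots,n$, while $|S|<k$:

1. Set $\xi_i=g_i-g_\star$ and $v=-R/\|R\|$. If $R=0$, let $v$ be a fixed unit vector on the active coordinates.
2. Use the threshold $-1$ if $|S|<k-D$, and $\sqrt{\ln\alpha}$ otherwise.
3. Accept $i$ if $\langle\xi_i,v\rangle$ is at least the threshold, or if all remaining samples are needed to reach size $k$.
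4. On acceptance, add $i$ to $S$ and $\xi_i$ to $R$.

Return $u=g_\star+R/k$, the average gradient over $S$.

**Theorem 4.1 (Matching upper bound).** Under Assumptions 1 and 2, Algorithm 4.1 uses one accumulator and has $\operatorname{MSE}\le C\mathcal F$. A rounded version is a $(1,s)$-implementation with $s\le CP(n+D\ln n)$ and the same guarantee.

The proof is in Appendix B. When $\alpha\le D^{1/3}$, this memory satisfies (1), so the upper and lower bounds apply to the same class of algorithms.

**Table 1.** Error under Assumptions 1 and 2, with $\alpha\le D^{1/3}$, $P\le e^{D/2}$, and all $d=PD$ coordinates active. The middle row assumes $s\ge CP(n+D\ln n)$.

| Update | Mean squared error |
|---|---|
| Top-$k$ by alignment score | at least $d/n$ |
| Best $(r,s)$-implementation satisfying (1) | $\Theta\!\left(\dfrac{d^2}{Pn^2\ln(nP/d)}\right)$ |
| Exact projection | $O\!\left(Pe^{-cnP/d}+P\ln^3n/n\right)$ |

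> **Takeaway:** In this regime, refining the partition does not remove the $d/n$ error of top-$k$. It helps bounded-memory algorithms polynomially and the projection exponentially, down to the additive term. One pass with one accumulator is optimal up to a constant throughout budget (1).

## 5 Discussion

### 5.1 Scope

The results concern large batches, and the constants are large. They give no numerical conclusion about the experiments of Hu et al. with $n=8$. They also do not restrict a schedule that holds the whole batch in memory. The order $Pn^2$ in Corollary 3.4 exceeds the size of one gradient only when $n^2$ exceeds the average group size.

### 5.2 What Remains Open

The batch contains $PnD$ active numbers, and budget (1) is smaller by a factor of order $\alpha^2\ln\alpha$. For growing $\alpha$, we do not determine the exact budget at which the floor disappears. Corollary 3.5 concerns one fixed step size and does not rule out gains from decreasing step sizes.

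## 6 Conclusion

With Gaussian gradients, the bias of a group-wise feasible set can be far smaller than the error of every bounded-memory algorithm that selects from it. Under small mismatch, we determined that error up to a constant and attained it in one pass. Memory therefore limits the benefit of finer partitions even when target noise is absent.

## A Omitted Details from Section 3

Let $Z^{(p)}$ be the $D\times n$ matrix with columns $z_i^{(p)}$, and put $y_p=-k\mu_p$. Then
$$u^{(p)}-g_\star^{(p)}=\frac{Z^{(p)}\mathbf 1_{S_p}-y_p}{k}.\tag{2}$$
We drop $p$ when the group is fixed. Assumption 1 makes $\alpha$, $D$, and $n$ as large as needed, and gives $n\le D^2$.

Under Assumption 2, the norm of (2) is at most $\|Z\|_{\rm op}/\sqrt k+1$ for every subset. This bound has fourth moment at most $C$, since $\mathbb E\|Z\|_{\rm op}^4\le Cn^2$. By Cauchy–Schwarz, every event $G$ and every selection rule satisfy
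$$\mathbb E\big[\|u^{(p)}-g_\star^{(p)}\|^2\,\mathbf 1_G\big]\le C\sqrt{\Pr(G)}.\tag{3}$$

### A.1 Two Geometric Lemmas

Write $\mathsf M(X)$ for the essential supremum of the density of $X$. Bobkov and Chistyakov (2014, Theorem 1) prove that independent random vectors in $\mathbb R^D$ with bounded densities satisfy
$$\mathsf M\Big(\sum_l X_l\Big)^{-2/D}\ge\frac1e\sum_l\mathsf M(X_l)^{-2/D}.\tag{4}$$
See also Ram and Sason (2016, Eq. (67)).

**Lemma A.1 (Small balls).** Let $X_l\in\mathbb R^D$ be independent with $\mathsf M(X_l)\le e^{KD}(2\pi)^{-D/2}$. Let $\sigma_l\ge0$ and $\sigma^2=\sum_l\sigma_l^2>0$. For every $y$ and every $\varepsilon>0$,
$$\Pr\Big(\Big\|\sum_l\sigma_lX_l-y\Big\|\le\varepsilon\Big)\le\Big(\frac{e^{2K+2}\varepsilon^2}{\sigma^2D}\Big)^{D/2}.$$

*Proof.* By (4), the sum has density at most $(e^{2K+1}/(2\pi\sigma^2))^{D/2}$. A ball of radius $\varepsilon$ has volume at most $(2\pi e\varepsilon^2/D)^{D/2}$. ∎

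**Lemma A.2 (Vertices near a subspace).** Let $0<q\le n$, and let $V\subseteq\mathbb R^n$ be a subspace of dimension at most $q$. At most $(en/q)^{2q}$ points $x\in\{0,1\}^n$ satisfy $\operatorname{dist}^2(x,V)\le q/4$.

*Proof.* Round $v\in V$ to the pattern $(\mathbf 1\{v_i\ge1/2\})_i$. These patterns shatter no set $I$ with $|I|>\dim V$. Indeed, take a nonzero $a\perp V$ supported on $I$. Suppose $v$ has pattern $\mathbf 1\{a_i>0\}$ on $I$ and $v'$ has the opposite pattern. Then $\langle a,v-v'\rangle>0$, a contradiction.

By the Sauer–Shelah lemma, there are at most $\sum_{j\le q}\binom nj\le(en/q)^q$ patterns. Each $x$ in the statement differs from the rounding of its projection in at most $q$ coordinates, because each difference contributes at least $1/4$ to the squared distance. This gives a second factor of $(en/q)^q$. ∎

### A.2 Proof of Theorem 3.2

Fix the seed, so that the implementation is deterministic. Split $[n]$ into $L\le10\alpha$ consecutive blocks $I_l$ of size at most $b=\lfloor D/8\rfloor$. Let $Z_l=(Z_l^{(p)})_{p\le P}$ collect the columns in block $l$. The implementation makes $N=rL$ block visits. Put
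$$q=\frac{D}{20\ln\alpha},\qquad w=\frac q4,\qquad\varepsilon^2=e^{-10}wD.$$
Budget (1) and $s\ge D$ give
$$Ns\le PDq/8,\qquad N\le PD.\tag{5}$$

**Step 1: An observer.** We describe an observer who learns the state after every visit, along with some additional information. For each block, the observer keeps:

- subspaces $V_l^{(p)}\subseteq\mathbb R^{I_l}$, initially zero, and the values of the linear maps $Z_l^{(p)}$ on them;
- a Borel set $E_l$ containing $Z_l$, initially the whole space.

Let $\gamma_l$ be the standard Gaussian law of $Z_l$ conditioned only on the recorded linear values, with the subspaces treated as fixed. We maintain the following invariant: *given the observer's history, the blocks are independent and $Z_l\sim\gamma_l(\cdot\mid E_l)$.*

There are two operations. A *question* reveals which cell of a finite partition of $E_l$ contains $Z_l$, and replaces $E_l$ by that cell. An *exposure* takes a unit vector $v\perp V_l^{(p)}$, reveals $a=Z_l^{(p)}v$, and adds $v$ to $V_l^{(p)}$. The partition or vector is determined by the history.

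Under $\gamma_l$, the vector $a$ is standard Gaussian. Write $\gamma_l^a$ for $\gamma_l$ conditioned on its value. Given the history, $a$ has density
$$a\mapsto\gamma_l^a(E_l)/\gamma_l(E_l)\tag{6}$$
with respect to $\mathcal N(0,I_D)$. After the exposure, $Z_l\sim\gamma_l^a(\cdot\mid E_l)$. Each operation reveals a function of a single block, so both preserve the invariant. Almost surely, they also keep $\gamma_l(E_l)>0$.

Define the potential
$$\Delta=\sum_l\ln\frac1{\gamma_l(E_l)}\ge0.$$
It starts at zero.

**Step 2: Restoring density.** When the implementation visits block $l$, the observer first asks for the resulting state. The previous state is known, so this is a question about $Z_l$ with at most $2^s$ answers.

The observer then *cleans* the block. A *label* is a pair $\lambda=(p,x)$ with $x\in\{0,1\}^{I_l}\setminus V_l^{(p)}$. Let $v_\lambda$ be the normalized component of $x$ orthogonal to $V_l^{(p)}$, and let $a_\lambda=Z_l^{(p)}v_\lambda$. Call $\lambda$ *heavy* if the density (6) of $a_\lambda$, evaluated at its realized value, exceeds $e^{2D}$.

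The observer asks for the first heavy label in a fixed order, with "none" as a possible answer. If the answer is $\lambda$, the observer exposes $a_\lambda$ and asks again, using the updated labels and law. The answer "none" ends the cleaning. We call the end of the $j$th cleaning *checkpoint $j$*, and the start checkpoint $0$.

Each exposure increases a dimension, so the total number $Q$ of exposures is at most $nP$. There are $N+Q$ cleaning questions. Each has at most $P2^b+1\le e^D$ answers.

**Step 3: There are few exposures.** Asking for the state increases $\Delta$ in expectation by the entropy of the answer, which is at most $s$.

Now consider one cleaning question, conditionally on the preceding history. Write $\gamma,E$ for the current law and set, and $E_\lambda$ for the cell of answer $\lambda$. If the answer is $\lambda$ and the exposed value is $a$, put
$$\pi=\frac{\gamma^a(E_\lambda)}{\gamma^a(E)}=\Pr(\text{answer is }\lambda\mid a_\lambda=a).$$
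Since $\lambda$ is heavy, the new mass is $\gamma^a(E_\lambda)>\pi e^{2D}\gamma(E)$. If the answer is "none", let $\pi$ be its probability, so that the new mass is $\pi\gamma(E)$. In both cases, $\Delta$ changes by at most
$$\ln(1/\pi)-2D\cdot\mathbf 1\{\text{an exposure occurs}\}.$$
Each possible answer contributes at most $1$ to $\mathbb E[1/\pi]$. For a label $\lambda$, this follows by conditioning on $a_\lambda$. Jensen's inequality therefore gives $\mathbb E\ln(1/\pi)\le D$.

The number of questions is bounded, and the history determines whether another is asked. Summing the conditional expectations gives
$$0\le\mathbb E\Delta_{\rm final}\le Ns+D(N+\mathbb EQ)-2D\,\mathbb EQ.$$
Using $s\ge D$ and (5),
$$\mathbb EQ\le2Ns/D\le Pq/4.\tag{7}$$

**Step 4: Unexposed directions remain spread.** Call a block *spread* if the density (6) is at most $e^{3D}$ for each of its labels. All blocks start spread.

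Suppose a cleaning ends with an answer "none" of conditional probability $\pi$. Conditioning on this answer removes all heavy values of every $a_\lambda$. It multiplies the density at other values by at most $1/\pi$. The block is therefore spread if $\pi\ge e^{-D}$, and it stays spread until its next visit.

A given question returns "none" with $\pi<e^{-D}$ with probability at most $e^{-D}$. Hence all blocks are spread at all checkpoints, except with probability at most $(N+nP)e^{-D}$.

Fix a group $p$. Let $W_j=\bigoplus_lV_l^{(p)}\subseteq\mathbb R^n$ at checkpoint $j$. Call $x\in\{0,1\}^n$ *accurate* if $\|Z^{(p)}x-y_p\|\le\varepsilon$. Write $x_l$ for the restriction of $x$ to $I_l$, and put $\sigma_l=\operatorname{dist}(x_l,V_l^{(p)})$. Given the history,
$$Z^{(p)}x=\text{a known vector}+\sum_{l:\,\sigma_l>0}\sigma_l\,a_{(p,x_l)}.$$
The summands are independent, and $\sum_l\sigma_l^2=\operatorname{dist}^2(x,W_j)$. If all blocks are spread and $\operatorname{dist}^2(x,W_j)>w$, Lemma A.1 with $K=3$ gives
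$$\Pr(x\text{ is accurate}\mid\text{history at checkpoint }j)\le e^{-D}.\tag{8}$$

**Step 5: The output belongs to a short list.** We define lists $\mathcal C_1,\dots,\mathcal C_{N+1}$, where $\mathcal C_j$ is determined at checkpoint $j-1$. The list $\mathcal C_j$ is empty unless all blocks are spread at that checkpoint and $\dim W_{j-1}\le q$.

Suppose these conditions hold. For $j\le N$, let $x^\circ$ denote $x$ with the block of visit $j$ set to zero, and put
$$\mathcal C_j=\{x\in\{0,1\}^n:\ \operatorname{dist}^2(x^\circ,W_{j-1})\le w<\operatorname{dist}^2(x,W_{j-1})\}.$$
For $j=N+1$, the list consists of the output $\hat x=\mathbf 1_{S_p}$ if $\operatorname{dist}^2(\hat x,W_N)>w$, and is empty otherwise.

We have $en/q=20e\alpha\ln\alpha\le\alpha^2$. Lemma A.2 thus gives
$$|\mathcal C_j|\le2^b\alpha^{4q}\le e^{3D/10}.$$
By (8), the probability that some list contains an accurate point is at most $(N+1)e^{-7D/10}$.

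Suppose that all blocks are spread at all checkpoints and that $\dim W_N\le q$. We claim that $\hat x$ belongs to a list. If $\operatorname{dist}^2(\hat x,W_N)>w$, it belongs to $\mathcal C_{N+1}$. Otherwise, let $j$ be the first checkpoint with $\operatorname{dist}^2(\hat x,W_j)\le w$. We have $j\ge1$, because $\|\hat x\|^2=k>w$. Visit $j$ changes the subspaces of only one block, so
$$\operatorname{dist}^2(\hat x^\circ,W_{j-1})\le\operatorname{dist}^2(\hat x,W_j)\le w.$$
Thus $\hat x\in\mathcal C_j$, which proves the claim. It follows that
$$\Pr(\hat x\text{ is accurate})\le\Pr(\dim W_N>q)+(N+nP)e^{-D}+(N+1)e^{-7D/10}.$$

The last two terms sum to at most $1/4$, since $N\le PD$, $n\le D^2$, and $P\le e^{D/2}$. The final dimensions of the $P$ groups sum to $Q$. By (7) and Markov's inequality, the first term averages to at most $1/4$ over the groups.

In expectation, at least $P/2$ groups therefore have an inaccurate output. By (2),
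$$\operatorname{MSE}\ge\frac{P\varepsilon^2}{2k^2}=\frac{e^{-10}}{40}\,\mathcal F.\qquad∎$$

### A.3 Proof of Theorem 3.3

Fix a group and the seed. Put $w=\lceil D/\ln\alpha\rceil\le k$ and $\varepsilon^2=e^{-10}4^{-M/D}wD$.

Let $T$ consist of the last $w$ selected indices, and let $t=\min T-1$. The nesting condition implies that the first $t$ coordinates of $\mathbf 1_S$ form a vector $x'\in V_t\cap\{0,1\}^t$. Padding $x'$ with zeros, we have $\mathbf 1_S=x'+\mathbf 1_T$.

A subspace of dimension at most $M$ projects injectively onto some set of at most $M$ coordinates. Hence $V_t$ contains at most $2^M$ binary vectors.

Now fix any set $T$ of size $w$, and condition on the first $t=\min T-1$ samples. This determines the possible vectors $x'$ and the values $Zx'$. Meanwhile, $Z\mathbf 1_T$ is still $\mathcal N(0,wI_D)$. Lemma A.1 with $K=0$ shows that each $x'$ satisfies
$$\Pr\big(\|Z(x'+\mathbf 1_T)-y\|\le\varepsilon\big)\le2^{-M}e^{-4D}.$$
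The number of sets $T$ is at most $(en/w)^w\le\alpha^{2w}\le e^{3D}$. A union bound gives $\|Z\mathbf 1_S-y\|>\varepsilon$ with probability at least $1-e^{-D}$. Summing over the groups and using (2) proves the theorem. ∎

### A.4 Proof of Proposition 3.1

For Part 2, the scores depend on $z_i^{(p)}$ only through its component along $g_\star^{(p)}$. In $D-1$ orthogonal directions, the noise is independent of the selected set. Its average has variance $1/k$ in each of them. Hence $\operatorname{MSE}\ge P(D-1)/k\ge P/\alpha$.

For Part 1, we show that a fresh collection of vectors roughly squares the normalized error.

**Lemma A.3 (One stage).** Let $v_1,\dots,v_h$ be independent $\mathcal N(0,I_D)$ vectors with $h\ge8D$, and put $\epsilon=e^{-h/(16D)}$. Fix $y$ with $\|y\|=\delta h$ and $\delta+\epsilon\le1/3$. For $t>0$, with probability at least $1-e^{-t^2/2}$,
$$\frac1h\min_{\sigma\in\{\pm1\}^h}\Big\|\sum_i\sigma_iv_i-y\Big\|\le\epsilon+2(\delta+\epsilon)^2+\frac{2+t}{\sqrt h}.$$

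*Proof.* Put $X_\sigma=h^{-1/2}\sum_i\sigma_iv_i$. Let $K$ be the ball of radius $\epsilon\sqrt h$ around $y/\sqrt h$. Its points have norm at most $\varrho=(\delta+\epsilon)\sqrt h$. It contains a cube of side $2\epsilon\sqrt{h/D}\ge\sqrt{2\pi}\,\epsilon$. Therefore
$$p_0:=\Pr(X_\sigma\in K)\ge\epsilon^De^{-\varrho^2/2}\ge e^{-h/8}.$$

Let $H$ count the $\sigma$ with $X_\sigma\in K$. The ratio $\mathbb EH^2/(\mathbb EH)^2$ is the average of $\Pr(X_\sigma,X_{\sigma'}\in K)/p_0^2$ over uniform pairs $\sigma,\sigma'$. Write $\kappa=\langle\sigma,\sigma'\rangle/h$. By Hoeffding's inequality, pairs with $|\kappa|>1/2$ contribute at most $2e^{-h/8}/p_0\le2$.

For $|\kappa|\le1/2$ and $a,a'\in K$, the joint density divided by the product of its marginals is
$$(1-\kappa^2)^{-D/2}\exp\Big(\frac{2\kappa\langle a,a'\rangle-\kappa^2(\|a\|^2+\|a'\|^2)}{2(1-\kappa^2)}\Big)\le e^{D\kappa^2+|\kappa|\varrho^2}\le e^{h\kappa^2/4+2\varrho^4/h}.$$
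The last step uses $D\le h/8$ and $|\kappa|\varrho^2\le h\kappa^2/8+2\varrho^4/h$. Since $\sqrt h\,\kappa$ is $1$-sub-Gaussian, $\mathbb Ee^{h\kappa^2/4}\le\sqrt2$. The second-moment inequality gives $\Pr(H>0)\ge\frac14e^{-2\varrho^4/h}$.

The function $f=\min_\sigma\|X_\sigma-y/\sqrt h\|$ is $1$-Lipschitz in $(v_1,\dots,v_h)$, and $H>0$ means $f\le\epsilon\sqrt h$. Gaussian concentration for the lower tail forces
$$\mathbb Ef\le\epsilon\sqrt h+\sqrt{2\ln4+4\varrho^4/h}\le\epsilon\sqrt h+2+2\varrho^2/\sqrt h.$$
The upper tail gives $f\le\mathbb Ef+t$ with the stated probability. Divide by $\sqrt h$. ∎

**Pairing the samples.** Fix a group and select one sample from each pair $(2i-1,2i)$. The vectors $v_i=(z_{2i-1}-z_{2i})/\sqrt2$ and $v_i'=(z_{2i-1}+z_{2i})/\sqrt2$ are independent standard Gaussians. If the signs $\sigma_i$ record the choices, then
$$\sqrt2\,(Z\mathbf 1_S-y)=\sum_i\sigma_iv_i+\sum_iv_i'-\sqrt2\,y.$$

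Let $J=\lceil\log_2\alpha\rceil$. Assign disjoint sets of
$$h_j=\Big\lfloor\frac{k}{8\min\{j,J+1-j\}^2}\Big\rfloor$$
pairs to stages $j=1,\dots,J$, and put $h_{J+1}=h_J$. These sizes satisfy
$$\sum_{j\le J}h_j\le k,\qquad h_j\le5h_{j+1},\qquad h_j\ge\frac{n}{17(J+1-j)^2}\quad(j\le J).$$
Give the unassigned pairs the sign $+1$, and define
$$Y_0=\sqrt2\,y-\sum_iv_i'-\sum_{i\text{ unassigned}}v_i.$$
At stage $j$, choose the signs that minimize the norm of $Y_j=Y_{j-1}-\sum_{i\text{ in stage }j}\sigma_iv_i$. The vectors of stage $j$ are independent of $Y_{j-1}$.

**Iterating the lemma.** Put $t=\sqrt{6\ln n}$ and
$$f_j=\frac{20\|Y_{j-1}\|}{h_j},\qquad \epsilon_j=e^{-h_j/(16D)},\qquad \nu=\max_j\frac{100(2+t)}{\sqrt{h_j}}\le\frac{C\ln^{3/2}n}{\sqrt n}\le\frac18.$$
With probability at least $1-n^{-3}$, we have $\|Y_0\|\le\sqrt2k\delta_0+\sqrt{2k}(\sqrt D+t)$. For small $\delta_0$ and large $\alpha_0$, this gives $f_1\le1/8$.

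Every $h_j/D\ge\alpha/(17J^2)$ is large. So whenever $f_j\le1/2$, Lemma A.3 applies. With conditional probability at least $1-n^{-3}$, it gives
$$f_{j+1}\le f_j^2+500\epsilon_j+\nu.$$
Let $c_0=10^{-4}$. From $i^2\le2^{i+1}$ and $\alpha\ge2^{J-1}$, we get $h_j/(32D)\ge c_02^{j+1}$. Hence
$$500\epsilon_j\le\tfrac18e^{-h_j/(32D)}\le\tfrac18e^{-c_02^{j+1}}.$$
Using $8\nu^2\le\nu$, induction now gives $f_j\le\frac14e^{-c_02^j}+2\nu\le\frac12$ for all $j\le J+1$.

Thus, except with probability $(J+1)n^{-3}\le n^{-2}$, the group's error has norm
$$\frac{\|Y_J\|}{\sqrt2\,k}\le f_{J+1}\le e^{-c_0\alpha}+2\nu.$$
By (3), the exceptional event contributes at most $C/n$ to the squared error. Summing over the groups proves Part 1. ∎

### A.5 Proofs of the Corollaries

**Proof of Corollary 3.4.** Write Proposition 3.1 as $\mathcal B\le C_1P(e^{-c_1\alpha}+\ln^3n/n)$. Take $\mu_p=0$ and $D=\lfloor n/(K\ln A)\rfloor$, where $K\ge4/c_1$ is a large absolute constant. Restrict $A$ to $A\le n^{1/(4Kc_1)}$.

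For large $n$, we have $K\ln A\le\alpha\le2K\ln A$. Assumption 1 and $P\le e^{D/2}$ then hold. Also $e^{-c_1\alpha}\ge n^{-1/2}\ge\ln^3n/n$ and $A\le e^{c_1\alpha/4}$. For large $K$, it follows that
$$A\,\mathcal B\le2C_1Pe^{-3c_1\alpha/4}\le e^{-c_1\alpha/2}\mathcal F.$$
This is below the floor of Theorem 3.2. Applying that theorem with memory $\max\{s,n\}\ge D$ shows that $\operatorname{MSE}\le A\mathcal B$ requires
$$r\max\{s,n\}>\frac{Pn^2}{1600\,\alpha^3\ln\alpha}\ge\frac{cPn^2}{\ln^4A}.$$
Theorem 3.3 requires $c\,4^{-M/D}\le e^{-c_1\alpha/2}$. For large $K$, this gives $M\ge c\alpha D=cn$. ∎

**Proof of Corollary 3.5.** Here $g_\star(\theta)=\theta$, and $g_i-g_\star\sim\mathcal N(\mu,I)$ at every $\theta$. With unit step size,
$$g_\star(\theta_{t+1})=g_\star(\theta_t)-u_t.$$
Given the past, the expected squared norm of this vector is $\operatorname{MSE}(u_t)$. For the projection, it equals $\mathcal B$, which does not depend on $\theta_t$. For a bounded-memory implementation, the past is independent of the new batch, so Theorem 3.2 applies conditionally. ∎

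## B Omitted Details from Section 4

We prove Theorem 4.1 for one group and then sum over the groups. Put $h=\sqrt{\ln\alpha}$. We first run the rule on an infinite stream, without forced acceptances, until it has accepted $k$ samples.

**One acceptance.** Condition on the past, and write the next accepted vector as $av+\xi^\perp$ with $\xi^\perp\perp v$. The scalar $a$ has law $\mathcal N(\langle\mu,v\rangle,1)$ conditioned to be at least the threshold. The Gaussian vector $\xi^\perp$ is independent of $a$. Since $\|\mu\|\le1$, it satisfies $\mathbb Ee^{t\|\xi^\perp\|^2}\le e^{2tD}$ for $0\le t\le1/4$.

For any $\Lambda\ge\max\{2,h\}$, the new residual $R'$ satisfies
$$\|R'\|=\sqrt{(\|R\|-a)^2+\|\xi^\perp\|^2}\le\max\big\{\big|\|R\|-a\big|,\Lambda\big\}+\frac{\|\xi^\perp\|^2}{2\Lambda}.$$
Put $Y=(\|R\|-\Lambda)_+$ and define $Y'$ from $R'$ in the same way. Then
$$Y'\le\max\{Y-a,\ (a-\Lambda)_+\}+\frac{\|\xi^\perp\|^2}{2\Lambda}.$$
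The overshoot of a unit-variance Gaussian over a level above its mean is stochastically dominated by $|\mathcal N(0,1)|$. Hence $\mathbb Ee^{(a-\Lambda)_+}\le3$. With $\zeta=1/40$, we obtain
$$\mathbb E[e^{\zeta Y'}\mid\text{past}]\le e^{\zeta D/\Lambda}\big(e^{\zeta Y}\,\mathbb E[e^{-\zeta a}\mid\text{past}]+3\big).\tag{9}$$

**The first $k-D$ acceptances.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. In this phase, each sample is accepted with probability at least $\Phi(0.9)>0.8$. Given the past,
$$a\ge-1,\qquad \mathbb Ea\ge-0.1+\varphi(1.1)>0.1,\qquad \mathbb Ea^2\le2.$$
The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{-\zeta a}\le e^{-\zeta/20}$.

Take $\Lambda=40D$. Then (9) gives $\mathbb Ee^{\zeta Y'}\le e^{-\zeta/40}\,\mathbb Ee^{\zeta Y}+4$, so this moment stays bounded by a constant. At the end of the phase, $\mathbb Ee^{\zeta\|R\|}\le Ce^D$.

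**The last $D$ acceptances.** Now $a\ge h$. Take $\Lambda=2D/h$, which is admissible because $h^2\le D$. Then (9) gives
$$\mathbb Ee^{\zeta Y'}\le e^{-\zeta h/2}\,\mathbb Ee^{\zeta Y}+3e^{\zeta h/2}.$$
For large $\alpha_0$, we have $\zeta h/2\ge1$. The moment starts at no more than $Ce^D$, so after $D$ acceptances it is at most $Ce^{\zeta h/2}$. Integrating the resulting tail bound gives $\mathbb EY^2\le Ch^2$. Therefore
$$\mathbb E\|R\|^2\le2\Lambda^2+Ch^2\le\frac{CD^2}{\ln\alpha}.$$
Dividing by $k^2$ bounds the group's squared error by $C/(\alpha^2\ln\alpha)$.

**Finishing within the batch.** In the second phase, each sample is accepted with conditional probability at least $\Phi(-h-0.1)\ge\alpha^{-3/4}$. Compare the acceptance counts with binomial variables.

- In the first phase, $\lceil3n/4\rceil$ trials have mean at least $0.6n$, and fewer than $0.5n$ acceptances are needed.
- In the second phase, $\lfloor n/4\rfloor$ trials have mean at least $2D$, and $D$ acceptances are needed.

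By Chernoff's bound, both phases finish within $n$ samples except with probability $2e^{-cD}$. When they do, Algorithm 4.1 returns the same subset as the infinite-stream rule. By (3), the exceptional event contributes at most $Ce^{-cD}\le C/(\alpha^2\ln\alpha)$, where we use $\alpha\le D$.

**Memory.** The residual equals $\sum_{i\in S}g_i-|S|g_\star$, so one accumulator suffices.

For the bit bound, round each coordinate of $R$ toward zero after every acceptance, to a multiple of $n^{-2}$ in $[-n^2,n^2]$. Rounding cannot increase the norm, so (9) and its consequences hold for the stored residual.

Except with probability $e^{-cD}$, all coordinates of $\xi_1,\dots,\xi_n$ have magnitude at most $n$. In that case, the range is never exceeded, and the stored residual differs from the true one by at most $k\sqrt D/n^2\le1$. Inequality (3) again covers the exceptional event, so the error bound changes only by a constant.

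Each group stores $O(D\ln n)$ bits for the residual and $n$ bits for its subset. Summing over the groups proves Theorem 4.1. ∎
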